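# A Gaussian partially linear model over any symmetric convex class: the minimax rate up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partially linear model with Gaussian errors, Gaussian covariate noise and an arbitrary fixed design is considered. The functional component and the mean functions of the covariates belong to one symmetric convex class, which is otherwise unrestricted. The Euclidean parameters lie in a fixed compact set. We determine the minimax risk for the linear component and for the error variance, up to powers of $\log n$ that depend on neither the class nor the design. The rate is the largest $\delta$ for which $\delta$ times the identity is nearly a difference of the covariance matrices of two priors on the class, each of which satisfies a Poincaré inequality once noise is added. Without the Poincaré condition, the same formula measures the error of the best fixed quadratic form. On a lattice example, every fixed difference estimator of the variance loses a power of $n$. The upper bound is nonconstructive. It rests on a decomposition of an arbitrary finitely supported prior into nearly concentrated pieces by a statistic of the data.

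**Key words and phrases:** Difference-based method, minimax rate, partial linear model, Poincaré inequality, variance estimation.

## 1. Introduction

A basic question about a semiparametric model is how much the unknown function costs when the Euclidean parameter is estimated. We study it in the partial linear model

$$Y_i=X_i'\beta+f(U_i)+\varepsilon_i,\qquad X_i=h(U_i)+\eta_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in\mathbb R^p$, and $f$ and $h=(h^1,\dots,h^p)'$ are unknown. Any intercept is included in $f$.

The difference approach removes $f$ by taking contrasts of nearby observations; see Yatchew (1997) and Wang, Brown and Cai (2011). Brown, Levine and Wang (2016) extended it to $U_i\in\mathbb R^q$ and studied $\sqrt n$ estimation over Lipschitz balls. They used diagonal differences on a lattice and suggested that other differences might behave better. This leads to two broader questions. For which classes of functions and which designs can $\beta$ be estimated at nearly the parametric rate? And is some fixed system of differences always good enough?

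Sharp answers are available for particular classes, mostly for the closely related problem of estimating the error variance.

- For Lipschitz balls of order $\alpha$ on a lattice, the rate is $n^{-1/2}\vee n^{-2\alpha/q}$ (Wang, Brown, Cai and Levine (2008); Cai, Levine and Wang (2009)).
- Random designs were treated by Robins, Li, Tchetgen and van der Vaart (2008), Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins and Wang (2026).
- Sparse means were treated by Comminges, Collier, Ndaoud and Tsybakov (2021).

The structure-agnostic theory of (1.1) takes a different view; see Jin, Mackey and Syrgkanis (2025), Gu, Yin, Cai and Fan (2026), and Hu and Simchi-Levi (2026). It finds the worst case compatible with given errors in learning the nuisance functions, which can be much larger than the risk for a given class. Formulas valid for general convex classes are known for linear functionals of a Gaussian mean (Donoho (1994)) and for the mean itself (Neykov (2023)). We know of no such formula for $\beta$ or the error variance that covers all symmetric convex classes.

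In this paper we give one. Suppose that the noise in (1.1) is Gaussian and that $f,h^1,\dots,h^p$ belong to a symmetric convex class $\mathcal F$, such as the unit ball of any seminorm. We define a modulus $\omega(\mathcal F)$ using only covariance matrices and a spectral gap. For parameters in a compact range, we prove that

$$c\,\frac{\omega(\mathcal F)}{\log^8 n}\;\le\;\inf_{\hat\beta}\sup \mathbb E\|\hat\beta-\beta\|\;\le\;C\,\omega(\mathcal F)\log^4 n .$$

The same bounds hold for the error variance. The constants do not depend on $\mathcal F$, on the design, or on $q$.

The lower bound says that, for priors with a spectral gap, matching second moments is enough, because the higher moments can be corrected at logarithmic cost. The upper bound says that no other priors need to be considered.

The paper is organized as follows. Section 2 states the results for a deterministic design. Section 3 gives consequences for random designs and for tests. Section 4 computes the modulus for two families of classes on a lattice. The proofs are in the Appendix.

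## 2. Deterministic design

Let $U_1,\dots,U_n$ be fixed points of any set, and identify a function with the vector of its values at these points. Let $\mathcal F\subset\mathbb R^n$ be convex and contain $0$. It need not be bounded. It is called symmetric if $\mathcal F=-\mathcal F$.

We assume that $f,h^1,\dots,h^p\in\mathcal F$, and that the variables $\eta_i\sim N(0,\Sigma)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent. The parameters $\beta,\Sigma,\sigma^2$ are unknown. For a fixed $M\ge2$, we require that $\|\beta\|\le M$ and that $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Taking suprema over this model, put

$$R_\beta=\inf_{\hat\beta}\sup\mathbb E\|\hat\beta-\beta\|,\qquad R_\sigma=\inf_{\hat\sigma^2}\sup\mathbb E|\hat\sigma^2-\sigma^2| .$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{HS}$ is the Frobenius norm, and $Z$ is a standard normal vector independent of the other variables. We take $n\ge n_0$, an absolute constant.

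Call a bounded random vector $\theta$ *cohesive* if

$$\operatorname{Var}g(\theta+Z)\le 2\,\mathbb E\|\nabla g(\theta+Z)\|^2\quad\text{for every smooth } g. \tag{2.1}$$

Pure noise satisfies (2.1) with the constant $1$. Informally, a cohesive prior has no clusters that a noisy observation can tell apart. For example, a vector made of independent blocks of small Euclidean norm is cohesive, however many blocks there are. The modulus of $\mathcal F$ is

$$\omega(\mathcal F)=\sup\Big\{\delta\in[0,1]:\ \|\operatorname{Cov}\theta_0-\operatorname{Cov}\theta_1-\delta I_n\|_{HS}\le1\ \text{ for some cohesive }\theta_0,\theta_1\text{ with values in }\mathcal F\Big\}. \tag{2.2}$$

Constant vectors show that $\omega(\mathcal F)\ge n^{-1/2}$.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, in the Gaussian model above and for every convex $\mathcal F$ containing $0$,*

$$\min(R_\beta,R_\sigma)\ge c\,\omega(\mathcal F)/\log^8n .$$

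**Theorem 2.2.** *Put $\tau=\omega(\mathcal F)\log^4n$. In the same model, assume one of the following:*

1. *$\mathcal F$ is symmetric;*
2. *$\mathbb E\operatorname{dist}(f_0+\tau Z,\mathcal F)\le1$ for some $f_0\in\mathcal F$.*

*Then there are estimators such that, uniformly over the model,*

$$P\big(\|\hat\beta-\beta\|+|\hat\sigma^2-\sigma^2|>C\tau\big)\le C/n ,$$

*and $\max(R_\beta,R_\sigma)\le C\tau$. The constant $C$ depends only on $p$ and $M$.*

In particular, for a sequence of symmetric convex classes, $\sqrt n\,R_\beta$ is bounded by a power of $\log n$ if and only if $\sqrt n\,\omega(\mathcal F)$ is.

The main step toward Theorem 2.2 is of independent interest. Write $N_a=N(0,aI_n)$. A distribution $P$ satisfies the transportation inequality $T(c)$ if

$$W_2^2(Q,P)\le2c\,\mathrm{KL}(Q\|P)\quad\text{for all }Q,$$

where $W_2$ is the quadratic Wasserstein distance.

**Theorem 2.3.** *Let $\theta$ have a finitely supported distribution $\pi$ on $\mathbb R^n$, and let $0<\gamma\le1/2$. There exist*

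- *a number $a$ with $\log^3(n/\gamma)\le a\le C\log^3(n/\gamma)$, where $C$ is absolute,*
- *a randomized statistic $L$ of $\theta+Z$ that takes finitely many values, and*
- *distributions $\nu_l$ on the support of $\pi$,*

*such that every $\nu_l*N_a$ satisfies $T(12a)$ and $\mathbb E\,\mathrm{TV}(\pi_L,\nu_L)\le\gamma$. Here $\pi_l$ is the law of $\theta$ given $L=l$.*

Decompositions into concentrated pieces were obtained for product spaces by Austin (2018), and decompositions with controlled covariance by Eldan (2020). Those results bound the entropy spent on the decomposition. Here the index must be computable from one noisy observation, and the error must be polynomially small.

We next compare (2.2) with difference estimators. When $\beta=0$, a difference estimator of $\sigma^2$, diagonal or not, has the form $Y'AY$ with $A$ symmetric and $\operatorname{tr}A=1$. Its mean squared error is $(f'Af)^2+2\sigma^4\|A\|_{HS}^2+4\sigma^2\|Af\|^2$. Its maximal root mean squared error is therefore at least a constant times

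$$e(A)=\|A\|_{HS}+\sup_{f\in\mathcal F}|f'Af| ,$$

and is of exactly this order when $A$ is nonnegative definite. Let $\bar\omega(\mathcal F)$ be defined by (2.2) with all bounded priors allowed.

**Proposition 2.4.** *If $\mathcal F$ is symmetric and convex, then*

$$\tfrac14\,\bar\omega(\mathcal F)\le\min\Big\{1,\inf_{\operatorname{tr}A=1}e(A)\Big\}\le\bar\omega(\mathcal F).$$

Thus, up to logarithms, condition (2.1) accounts for the whole gap between the criterion $e(A)$ and the minimax risk. Section 4 shows that the gap can be a power of $n$.

**Remark 2.5.** The estimators in Theorem 2.2 depend on $\mathcal F$ and come from the minimax theorem for tests. We make no claim about computing them, and the powers of $\log n$ are not optimized. The theorems do not cover non-Gaussian noise or two unrelated classes for $f$ and $h$.

## 3. Random design and linear hypotheses

Let the $U_i$ be random, with any joint law, and independent of the noise. Theorems 2.1 and 2.2 then apply conditionally on each realization, with $\mathcal F$ restricted to the observed points. No design density is needed. The lower bound concerns the conditional risk only, because its priors may depend on the design.

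Brown, Levine and Wang (2016) left testing under a random design for future work. The following result holds for any fixed design, and hence conditionally on a random one.

**Corollary 3.6.** *Assume the conditions of Theorem 2.2, and let $G$ be a matrix with $p$ columns and orthonormal rows.*

1. *The test that rejects $H_0:G\beta=0$ when $\|G\hat\beta\|>C\tau$ has size at most $C/n$. Its power is at least $1-C/n$ when $\|G\beta\|>2C\tau$.*
2. *For every test of $\beta=0$ against $\|\beta\|\ge c\,\omega(\mathcal F)/\log^8n$, the two maximal error probabilities add up to at least $1-o(1)$.*

Part 1 is immediate from Theorem 2.2. Part 2 follows from the mixtures constructed in the proof of Theorem 2.1.

## 4. Lattice examples

Let the design be $\{0,1/m,\dots,1\}^q$, so that $n=(m+1)^q$, with $m$ large. Constants in this section depend on $q$ and on the indices of the class.

The first example is a collection of surfaces of unequal roughness. Fix an integer $1\le r\le q$. Each value $v$ of the last $q-r$ coordinates defines an $r$-dimensional slice of the lattice. Let $\|\cdot\|_\alpha$ be the Lipschitz norm of order $\alpha>0$ on $[0,1]^r$, and put

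$$\mathcal F_1=\Big\{f:\ |f|\le1,\quad (m+1)^{r-q}\sum_v\|f(\cdot,v)\|_\alpha\le1\Big\}.$$

**Theorem 4.7.** *Let*

$$\psi_n=n^{-1/2}+n^{-\{\alpha+\min(\alpha,\,r/4)\}/q}.$$

*Then $c\,\psi_n\le\omega(\mathcal F_1)\le C\psi_n\log n$. Hence $R_\beta$ and $R_\sigma$ equal $\psi_n$ up to powers of $\log n$. If $\alpha\le q-r$, then $e(A)\ge c\,n^{-\alpha/q}$ for every symmetric $A$ with trace one.*

For $r=q$ this recovers, up to logarithms, the known rate for a Lipschitz ball. For $q=3$, $r=2$ and $\alpha=1$, the minimax rate is $n^{-1/2}$ up to logarithms. In that case no fixed difference estimator of the variance does better than $n^{-1/3}$.

In the second example fixed differences suffice. Let $\Delta_j^k$ be the $k$th difference along the $j$th axis. For an integer $k\ge1$ and $1\le s\le2$, put

$$\mathcal F_2=\Big\{f:\ |f|\le1,\quad n^{-1}\sum_{j}\sum_{\mathbf i}|m^k\Delta_j^kf(U_{\mathbf i})|^s\le1\Big\}.$$

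The case $k=s=1$ is a total variation ball.

**Theorem 4.8.** *Both $\omega(\mathcal F_2)$ and $\bar\omega(\mathcal F_2)$ are of order $n^{-1/2}+n^{-ks/q}$.*

## References

Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS* **128**, 1-119.

Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* **24**, 333-353.

Brown, L. D., Levine, M. and Wang, L. (2016). A semiparametric multivariate partially linear model: a difference approach. *Journal of Statistical Planning and Inference* **178**, 99-111.

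Bu, Y., Zou, S. and Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory* **1**, 121-130.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis* **100**, 126-136.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *The Annals of Statistics* **49**, 1347-1377.

Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **55**, 777-790.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

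Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics* **22**, 238-270.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* **176**, 737-755.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica* **256**, 241-258.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics* **2**, 125-141.

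Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* **69**, 1244-1260.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* **173**, 361-400.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics* **48**, 3589-3618.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587-600.

Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. *Proceedings of the 37th Allerton Conference*, 368-377.

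Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics* **5**, 619-641.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics* **36**, 646-664.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57**, 135-143.

## 5. Appendix

We write $I(\cdot\,;\cdot)$ for mutual information and call $1-\mathrm{TV}(P,Q)$ the affinity of $P$ and $Q$. A distribution has Poincaré constant $c$ if $\operatorname{Var}g\le c\,\mathbb E\|\nabla g\|^2$ for all smooth $g$. Its covariance matrix then has operator norm at most $c$. The following standard facts are used.

**(F1)** The variance of a function of independent vectors is at most the sum of its expected conditional variances in each vector. This has three consequences.

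- A concatenation of independent cohesive vectors is cohesive.
- If $\theta$ is cohesive and $\|A\|_{op}\le1$, then $A\theta$ is cohesive. Indeed, $A\theta+Z$ has the law of $A(\theta+Z_1)+(I-AA')^{1/2}Z_2$.
- If $\theta+\sqrt aZ$ has Poincaré constant $c$ and $s^2c\le1$, then $s\theta$ is cohesive. The same representation applies, since $a\le c$.

**(F2)** $N_a$ satisfies $T(a)$ (Talagrand (1996)). The inequality $T(c)$ implies Poincaré constant $c$ (Otto and Villani (2000)).

**(F3)** By convexity, $\mathrm{KL}(Q*N_v\|P*N_v)\le W_2^2(Q,P)/(2v)$. Also, for any $(L,V,\tilde V)$,

$$I(L;V+\sqrt vZ)\le I(L;\tilde V)+\frac{\mathbb E\|V-\tilde V\|^2}{2v}. \tag{5.1}$$

To see this, put $\Delta=V-\tilde V$. The left side is at most $I(L;\tilde V,\Delta+\sqrt vZ)\le I(L;\tilde V)+I(\Delta;\Delta+\sqrt vZ)$, and the last term is at most $\mathbb E\|\Delta\|^2/(2v)$.

**(F4)** For two dominated families, the smallest possible sum of the two maximal error probabilities of a test equals the supremum of the affinities between their finite mixtures (Kraft (1955)).

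### Proof of Theorem 2.1

The priors will be weighted sums of independent copies of cohesive vectors. We choose the weights so that the covariance changes while the other low-order cumulants do not.

**Lemma 5.9.** *Let $N\ge2$ and $t_0=1/(40N^6)$. There are smooth functions $x_1,\dots,x_N:[0,t_0]\to(0,1)$ with $|\dot x_l|\le3N^4$ and*

$$\sum_lx_l(t)^j=\sum_lx_l(0)^j+t\,\mathbf 1\{j=2\},\qquad 1\le j\le N.$$

*Proof.* Let $P(x)=T_N(2x-1)$, where $T_N$ is the Chebyshev polynomial. On polynomials of degree at most $N$, define $(BQ)(x)=\{Q(x)-Q(0)\}/x$. In the supremum norm on $[0,1]$, Markov's inequality gives $\|\partial_xQ\|_\infty\le2N^2\|Q\|_\infty$. Hence $B$ has norm at most $2N^2$.

Put $P_t=\exp(-tB^2/2)P$. For $t\le t_0$ we have $\|P_t-P\|_\infty\le1/(10N^2)$. So $P_t$ alternates in sign at the $N+1$ extrema of $P$, and it has $N$ simple roots $x_l(t)\in(0,1)$.

At such a root $|P|\le1/10$, and therefore $|\partial_xP_t|\ge2N\sqrt{1-P^2}-1/5\ge1$. Since $|\partial_tP_t|\le3N^4$, the bound on $\dot x_l$ follows.

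Finally, $B^jP$ is the polynomial part of $P/x^j$. Thus $P_t(x)=P(x)e^{-t/(2x^2)}+O(1/x)$ as $x\to\infty$. Taking logarithms of $P_t/P$ gives

$$\sum_{j\ge1}\frac{\sum_l\{x_l(t)^j-x_l(0)^j\}}{jx^j}=\frac t{2x^2}+O(x^{-N-1}).$$

Comparing coefficients finishes the proof. $\square$

Set $N=\lceil\log n\rceil$, $\epsilon=1/(100N)$ and $u=\epsilon^2t_0$. Then $u$ is of order $\log^{-8}n$.

**Lemma 5.10.** *Let $\mathcal K\subset\mathbb R^d$ be convex and contain $0$, with $d\le2n$. Let $\theta_0,\theta_1$ be cohesive with values in $\mathcal K$. Then there are priors $\pi_0,\pi_1$ on $\mathcal K/50$ such that*

$$\mathrm{TV}\Big(\pi_0*N(0,I_d),\ \pi_1*N\big(0,I_d+u(\operatorname{Cov}\theta_0-\operatorname{Cov}\theta_1)\big)\Big)\le2/n .$$

*Proof.* Consider first one cohesive $\theta$, and let $\xi=\theta+Z$. We use iterated Stein kernels, as in Courtade, Fathi and Pananjady (2019) and Fathi (2021).

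Let $\chi(\xi)$ be centered, square integrable and tensor valued. By (2.1) and the Riesz representation theorem, there is $\chi^+(\xi)$ with $\|\chi^+\|_{L^2}\le\sqrt2\|\chi\|_{L^2}$ and

$$\mathbb E\langle\chi,g(\xi)\rangle=\mathbb E\langle\chi^+,\nabla g(\xi)\rangle$$

for all smooth tensor valued $g$ with bounded derivatives.

Start from $\chi_0=\xi-\mathbb E\xi$, and put $c_j=\mathbb E\chi_{j-1}^+$ and $\chi_j=\chi_{j-1}^+-c_j$. With $c_0=\mathbb E\xi$, this gives

$$\mathbb E\langle\xi,g(\xi)\rangle=\sum_{j=0}^{N-1}\langle c_j,\mathbb E\nabla^jg(\xi)\rangle+\mathbb E\langle\chi_{N-1}^+,\nabla^Ng(\xi)\rangle . \tag{5.2}$$

Here $\|\chi^+_{N-1}\|_{L^2}\le2^{N/2}\sqrt{2d}$. Linear functions $g$ show that $c_1=\operatorname{Cov}\xi$.

Let $\xi_l=\theta^{(l)}+Z_l$, $1\le l\le N$, be independent copies of $\xi$. Put $s_l=\epsilon x_l$ and

$$V_t=\sum_ls_l(t)\xi_l+\epsilon\sqrt{t_0-t}\,(\operatorname{Cov}\xi)^{1/2}Z .$$

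Let $\rho^2=1/4-\sum_ls_l(t_0)^2$, so that $\rho\ge1/3$. For a measurable $\phi$ with values in $[0,1]$, define $F(x)=\mathbb E\phi(x+\rho Z)$. Parseval's identity for Hermite polynomials gives $\|\nabla^jF\|_{HS}\le3^j\sqrt{j!}$. We have

$$\frac d{dt}\mathbb EF(V_t)=\sum_l\dot s_l\,\mathbb E\langle\xi_l,\nabla F(V_t)\rangle-\frac{\epsilon^2}2\langle\operatorname{Cov}\xi,\mathbb E\nabla^2F(V_t)\rangle .$$

Apply (5.2) to each $\xi_l$, with the other variables held fixed. The term $\langle c_j,\mathbb E\nabla^{j+1}F(V_t)\rangle$ appears with the coefficient $\sum_l\dot s_ls_l^j$. By Lemma 5.9, this coefficient is $\epsilon^2/2$ for $j=1$ and zero for all other $j\le N-1$. So only the remainders are left, and

$$|\mathbb EF(V_{t_0})-\mathbb EF(V_0)|\le3N^5t_0\sqrt d\,\big(3\sqrt2\,\epsilon\sqrt{N+1}\big)^{N+1}\le\sqrt d\,10^{-N-1}\le1/n .$$

Write $\theta^+=\sum_ls_l(t_0)\theta^{(l)}$ and $\theta^-=\sum_ls_l(0)\theta^{(l)}$. Both lie in $\mathcal K/100$. Collecting the Gaussian terms, we have shown that

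$$\theta^++N(0,I_d/4)\quad\text{and}\quad\theta^-+N(0,I_d/4+u\operatorname{Cov}\theta) \tag{5.3}$$

are within $1/n$ in total variation.

Now let $\pi_0$ be the law of $\theta_0^++\theta_1^-$ and $\pi_1$ the law of $\theta_0^-+\theta_1^+$, with independent summands. Split the noise covariance as

$$I_d=I_d/4+(I_d/4+u\operatorname{Cov}\theta_1)+(I_d/2-u\operatorname{Cov}\theta_1).$$

The last matrix is nonnegative definite, because (2.1) implies $\|\operatorname{Cov}\theta_1\|_{op}\le1$. Applying (5.3) to $\theta_0$ and to $\theta_1$ proves the lemma. $\square$

*Proof of the theorem.* Take $\theta_0,\theta_1$ as in (2.2) with $\delta\ge\omega(\mathcal F)/2$, and put $\Gamma=\operatorname{Cov}\theta_0-\operatorname{Cov}\theta_1$. We use the bound

$$\mathrm{TV}\big(N(0,S_0),N(0,S_1)\big)\le C\|S_0-S_1\|_{HS},$$

which holds when all eigenvalues are at least $1/2$.

For the variance, set $\beta=0$ and $h=0$, and apply Lemma 5.10 with $\mathcal K=\mathcal F$. We obtain mixtures with $\sigma^2=1$ and $\sigma^2=1+u\delta$ that are within $2/n+Cu$ in total variation.

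For the linear component it is enough to treat $p=1$, since further covariates can be taken to be independent noise. Using independent copies, define

$$\Theta_0=\tfrac12\big(\theta_1+\theta_0^{(1)},\ \theta_1+\theta_0^{(2)}\big),\qquad\Theta_1=\tfrac12\big(\theta_0+\theta_1^{(1)},\ \theta_0+\theta_1^{(2)}\big).$$

These vectors lie in $\mathcal F\times\mathcal F$ and are cohesive by (F1). Moreover,

$$\operatorname{Cov}\Theta_0-\operatorname{Cov}\Theta_1=-\frac14\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix}.$$

Lemma 5.10 supplies two priors for the mean $(h,g)\in(\mathcal F/50)^2$ of $(X,Y)$. Under the first prior, let each pair $(X_i,Y_i)$ have identity noise covariance. Under the second, let it have unit variances and covariance $\beta_1=-u\delta/4$. The two mixtures are within $2/n+Cu$ in total variation.

The first mixture belongs to (1.1) with $\beta=0$. The second belongs to (1.1) with $\beta=\beta_1$, $\sigma^2=1-\beta_1^2$ and $f=g+|\beta_1|h\in\mathcal F$. The usual two-point bound completes the proof. $\square$

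### Proof of Theorem 2.3

Let $\theta$ have a finitely supported law $\mu$. A *label* is a finitely valued variable $L$ defined jointly with $\theta$. We write $\mu_l$ for the law of $\theta$ given $L=l$. Define the gain of a label and the defect of $\mu$ by

$$G_{a,\lambda}(L)=I(L;\theta+\sqrt aZ)-\lambda I(L;\theta),\qquad D_{a,\lambda}(\mu)=\sup_LG_{a,\lambda}(L)\ge0 .$$

This is the information bottleneck functional of Tishby, Pereira and Bialek (1999). Its connection with contraction of relative entropy appears in Anantharam, Gohari, Kamath and Nair (2013).

The defect is nonincreasing in $a$ and in $\lambda$. The gain has the form $\varphi(\mu)-\mathbb E\varphi(\mu_L)$ for a continuous function $\varphi$ on a finite simplex. So the supremum is attained, by Carathéodory's theorem. Adjoining to $L$ an optimal label for each $\mu_l$ and using the chain rule gives

$$\mathbb ED_{a,\lambda}(\mu_L)\le D_{a,\lambda}(\mu)-G_{a,\lambda}(L). \tag{5.4}$$

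In particular, an optimal label $L^*$ leaves pieces of zero defect. Since its gain is nonnegative, it also satisfies

$$\epsilon\,I(L^*;\theta)\le D_{a,\lambda-\epsilon}(\mu),\qquad0<\epsilon<\lambda. \tag{5.5}$$

**Lemma 5.11.** *If $D_{a,1/2}(\mu)=0$, then $P=\mu*N_a$ satisfies $T(12a)$.*

*Proof.* Let $\nu\ll\mu$. For small $t$ there is a binary label that takes the value $1$ with probability $t$ and has $\mu_1=\nu$. Then

$$I(L;\theta)=t\,\mathrm{KL}(\nu\|\mu)+O(t^2),\qquad I(L;\theta+\sqrt aZ)\ge t\,\mathrm{KL}(\nu*N_a\|P).$$

Letting $t\to0$ gives $\mathrm{KL}(\nu*N_a\|P)\le\frac12\mathrm{KL}(\nu\|\mu)$.

Now let $\mathrm{KL}(Q\|P)=K<\infty$. Draw $V$ from $Q$, and then draw $\theta$ from the posterior of $\mu$ given $\theta+\sqrt aZ=V$. Let $\nu$ be the resulting law of $\theta$. The chain rule gives

$$K=\mathrm{KL}(\nu\|\mu)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid\theta)\,\|\,N(\theta,aI_n)\big).$$

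By (F2), the distribution $Q_1=\nu*N_a$ satisfies $W_2^2(Q,Q_1)\le2aK$. It also satisfies $\mathrm{KL}(Q_1\|P)\le K/2$.

Repeating this step produces a sequence that converges to $P$ in total variation. By the triangle inequality and lower semicontinuity, $W_2(Q,P)\le\sqrt{2aK}/(1-2^{-1/2})$. Finally, $(1-2^{-1/2})^{-2}<12$. $\square$

An optimal label depends on the unobserved $\theta$. The next lemma shows that a label computed from noisy data removes a fixed fraction of the defect.

**Lemma 5.12.** *Let $a,\lambda,\epsilon>0$ and let $k\ge4/\epsilon^2$ be an integer. Let $V_j=\theta+\sqrt aZ_j$, $1\le j\le k$, with independent noises. There is a finitely valued randomized statistic $L$ of $\mathbf V=(V_1,\dots,V_k)$ such that*

$$\mathbb ED_{(1+\epsilon)a,\lambda+\epsilon}(\mu_L)\le\tfrac34D_{a,\lambda}(\mu).$$

*Proof.* Put $D=D_{a,\lambda}(\mu)$ and $D^*=D_{(1+\epsilon)a,\lambda+\epsilon}(\mu)$. If $D^*\le D/2$, take $L$ constant.

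Otherwise let $L^*$ attain $D^*$, and take it conditionally independent of $\mathbf V$ given $\theta$. By (5.5) and monotonicity in $a$, the quantity $I^*=I(L^*;\theta)$ is at most $D/\epsilon$.

Draw $L$ from the conditional law of $L^*$ given $\mathbf V$, using independent randomization. Then $(L,\mathbf V)$ has the law of $(L^*,\mathbf V)$, and

$$I(L;\theta)+I(L;\mathbf V\mid\theta)=I(L;\mathbf V)\le I^* . \tag{5.6}$$

The $V_j$ are independent given $\theta$, so $\sum_jI(L;V_j\mid\theta)\le I^*$. This device is familiar from generalization bounds; see Bu, Zou and Veeravalli (2020). Hence, for some $j$,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_j\mid\theta,L)\,\|\,N_1\big)\le I^*/k .$$

Apply (F2) conditionally on $(\theta,L)$. It gives a standard normal $\tilde Z$, independent of $(\theta,L)$, with $\mathbb E\|Z_j-\tilde Z\|^2\le2I^*/k$. By (5.1),

$$I\big(L^*;\theta+\sqrt{(1+\epsilon)a}\,Z\big)=I\big(L;V_j+\sqrt{\epsilon a}\,Z\big)\le I(L;\theta+\sqrt a\tilde Z)+\frac{I^*}{k\epsilon}.$$

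By (5.6), $I(L;\theta)\le I^*$. Therefore

$$G_{a,\lambda+\epsilon}(L)\ge D^*-\frac{D}{k\epsilon^2}\ge\frac D4 .$$

Inequality (5.4) now gives $\mathbb ED_{a,\lambda+\epsilon}(\mu_L)\le3D/4$. Monotonicity in $a$ completes the proof. $\square$

*Proof of the theorem.* Let $J=\lceil C\log(n/\gamma)\rceil$ with $C$ large. Put $\epsilon=1/(4J)$, $k=64J^2$ and $a_0=64J^3$.

We first make the defect at most $n$. Let $V_0,V_1$ be conditionally independent observations of $\theta$ with noise variance $a_0$. The differential entropy of $V_1$ given $V_0$ is at most that of $V_1-V_0$. Hence $I(\theta;V_1\mid V_0)\le(n/2)\log2$. By martingale convergence, a fine enough finite quantization $L_0$ of $V_0$ satisfies

$$\mathbb ED_{a_0,1/4}(\pi_{L_0})\le I(\theta;V_1\mid L_0)\le n .$$

Apply Lemma 5.12 $J-1$ times. Each time, use fresh observations and the conditional law given all earlier labels. Let $L$ collect the labels, including $L_0$. With $a=a_0(1+\epsilon)^{J-1}\le2a_0$, we obtain

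$$\mathbb ED_{a,1/2-\epsilon}(\pi_L)\le n(3/4)^{J-1}.$$

At most $Jk=a_0$ observations were used, each with noise variance at least $a_0$. Their total precision is at most $1$. By sufficiency they can all be generated from $\theta+Z$ without knowing $\theta$. So $L$ is a randomized statistic of $\theta+Z$.

For each $l$, take an optimal label of $\pi_l$ for the parameters $(a,1/2)$. By (5.5), its mutual information $i_l$ with $\theta$ satisfies

$$\mathbb E\,i_L\le4Jn(3/4)^{J-1}\le\gamma^2 .$$

By Pinsker's inequality, one of its pieces, $\nu_l$, has $\mathrm{TV}(\pi_l,\nu_l)\le\sqrt{i_l}$. This piece has zero defect, so Lemma 5.11 applies to it. $\square$

### Proof of Theorem 2.2

We will show that two mixtures that cannot be told apart yield two cohesive priors as in (2.2). Theorem 2.3 supplies the first prior, and the following lemma supplies the second.

**Lemma 5.13.** *Let $P$ satisfy $T(12a)$, and let $a\le a_1\le2a$ and $\ell\ge1$. Let $\mathcal S\subset\mathbb R^n$ be finite, and let $\xi$ be a random vector with $\operatorname{dist}(\xi,\mathcal S)^2\le a\ell$. Suppose that the law $Q$ of $\xi+\sqrt{a_1}Z$ has affinity at least $e^{-\ell}$ with $P$. Put $a_2=a_1+96a$. Then there is a distribution $\mu$ on $\mathcal S$ such that $\mu*N_{a_2}$ satisfies $T(12a_2)$ and*

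$$\|\operatorname{Cov}P-\operatorname{Cov}\mu-a_1I_n\|_{HS}\le Ca\sqrt\ell .$$

*Proof.* Let $V=\xi+\sqrt{a_1}Z$. Reweight the law of $(\xi,V)$ by a density proportional to $\min(1,dP/dQ)(V)$, and work under the new law. The reweighting density is at most $e^\ell$. So is the density of the new law of $V$ with respect to $P$.

By the chain rule and (F2), there is a standard normal $\tilde Z$, independent of $\xi$, with

$$\mathbb E\|V-\xi-\sqrt{a_1}\tilde Z\|^2\le2a_1\ell .$$

Let $\theta$ be a point of $\mathcal S$ nearest to $\xi$, and let $\rho$ be its law. Then $\mathbb E\|V-\theta-\sqrt{a_1}\tilde Z\|^2\le10a\ell$.

Let $L$ be any label of $\theta$, drawn independently of everything else given $\theta$. We have

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid L)\,\|\,P\big)=I(L;V)+\mathrm{KL}\big(\mathrm{law}(V)\,\|\,P\big)\le I(L;\theta)+\ell .$$

The triangle inequality and $T(12a)$ now give

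$$\mathbb E\,W_2^2(\rho_L*N_{a_1},P)\le68a\ell+48a\,I(L;\theta). \tag{5.7}$$

Using (F3) with $v=96a$,

$$I(L;\theta+\sqrt{a_2}Z)\le\mathbb E\,\mathrm{KL}(\rho_L*N_{a_2}\,\|\,P*N_{96a})\le\ell+\tfrac14I(L;\theta).$$

Thus $D_{a_2,1/4}(\rho)\le\ell$.

Choose $L$ optimal for $(a_2,1/2)$. By (5.5), $I(L;\theta)\le4\ell$. By (5.7), some piece $\mu=\rho_l$ has $W_2^2(\mu*N_{a_1},P)\le260a\ell$. Lemma 5.11 gives the transportation inequality for this piece.

Finally, let $(A,B)$ be an optimal coupling of $P$ and $\mu*N_{a_1}$. Both covariance matrices have operator norm at most $Ca$, by (F2). Write

$$\operatorname{Cov}A-\operatorname{Cov}B=\operatorname{Cov}(A-B,A)+\operatorname{Cov}(B,A-B).$$

The Cauchy–Schwarz inequality, applied to each row, gives

$$\|\operatorname{Cov}(A-B,A)\|_{HS}^2\le\|\operatorname{Cov}A\|_{op}\,\mathbb E\|A-B\|^2\le Ca^2\ell .$$

The second term is bounded in the same way. $\square$

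**Lemma 5.14.** *Let $\mathcal F$ be convex and contain $0$, and let $0<\delta\le1$. Assume that $\mathcal F$ is symmetric, or that $\mathbb E\operatorname{dist}(\delta Z,\mathcal F)\le1$. Suppose that $\pi_0*N_1$ and $\pi_1*N_{1+\delta}$ have affinity at least $\gamma=n^{-4}$ for some finitely supported priors on $\mathcal F$. Then $\delta\le C\,\omega(\mathcal F)\log^{7/2}n$, where $C$ is absolute.*

*Proof.* **Step 1: splitting the observation.** Let $Y$ be drawn from one of the mixtures, with latent mean $\theta$. Put $V_1=Y+Z$ and $V_2=Y-Z$.

Under the first mixture, $V_1$ and $V_2$ are independent $N(\theta,2I_n)$ given $\theta$. Under the second, put $\kappa=\delta/(2+\delta)$. Then

$$V_2\mid(\theta,V_1)\sim N\big(\xi,(2+2\kappa)I_n\big),\qquad\xi=\theta+\zeta,\qquad\zeta=\kappa(V_1-\theta).$$

The vector $\zeta$ is centered normal with covariance $\delta^2(2+\delta)^{-1}I_n$.

**Step 2: the shifted mean is near $4\mathcal F$.** We claim that

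$$\mathbb E\operatorname{dist}(\zeta,3\mathcal F)\le C\sqrt{\log n}. \tag{5.8}$$

Under the second assumption of the lemma, this follows from convexity.

Suppose instead that $\mathcal F$ is symmetric. Given $V_1$, the latent mean of $V_2$ lies in $\mathcal F$ under the first mixture and in $\mathcal F+\kappa V_1$ under the second. These convex sets are at distance $d(V_1)=\operatorname{dist}(\kappa V_1,2\mathcal F)$.

Consider the test that accepts the first mixture if $d(V_1)\le t$, and otherwise uses a separating hyperplane midway between the two sets. The sum of its error probabilities is at least $\gamma$. Hence

$$\gamma\le P_1\big(d(V_1)\le t\big)+2e^{-t^2/24},$$

where $P_1$ refers to the second mixture. Take $t^2=24\log(4/\gamma)$. Since $\kappa\theta\in\mathcal F$, we get $P_1(\operatorname{dist}(\zeta,3\mathcal F)\le t)\ge\gamma/2$. Gaussian concentration for this Lipschitz function proves (5.8).

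In both cases, (5.8) and Gaussian concentration give a finite set $\mathcal S\subset4\mathcal F$ such that $\operatorname{dist}(\xi,\mathcal S)\le C\sqrt{\log n}$ with probability at least $1-\gamma/4$.

**Step 3: passing to one label.** Apply Theorem 2.3, rescaled to noise variance $2$, to $\pi_0$ and $V_1$ with error $\gamma/4$. It gives a label $L$, distributions $\nu_l$, and a number $a$ of order $\log^3n$. Generate $L$ from $V_1$ by the same rule under both mixtures. The two laws of $(L,V_2)$ have affinity at least $\gamma$.

Under the first mixture, replace the law of $\theta$ given $L=l$ by $\nu_l$. Under the second, replace $\xi$ by a point of $\mathcal S$ on the exceptional event of Step 2. The affinity is still at least $\gamma/2$.

This affinity is at most twice the largest conditional affinity given $L$. So for some $l$, the laws

$$\nu_l*N_2\quad\text{and}\quad\mathrm{law}(\xi\mid L=l)*N_{2+2\kappa}$$

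have affinity at least $\gamma/4$. Convolving both with $N_{a-2}$ does not decrease it.

Apply Lemma 5.13 with $P=\nu_l*N_a$, $a_1=a+2\kappa$ and $\ell=\log(4/\gamma)$. It gives a distribution $\mu$ on $4\mathcal F$ with

$$\|\operatorname{Cov}\nu_l-\operatorname{Cov}\mu-2\kappa I_n\|_{HS}\le Ca\sqrt\ell .$$

Multiply draws from $\nu_l$ and $\mu$ by $s$, where $s^2=c/(a\sqrt\ell)$ and $c$ is small. The resulting vectors lie in $\mathcal F$ and are cohesive by (F1) and (F2). They satisfy the inequality in (2.2) with $2\kappa s^2$ in place of $\delta$. Hence $\omega(\mathcal F)\ge c\,\delta/\log^{7/2}n$. $\square$

*Proof of the theorem.* We may assume that $\tau\le1$, since the parameters are bounded.

Consider first the estimation of $v\in[1/M_1,M_1]$ from one observation $N(\theta,vI_n)$ with $\theta\in\mathcal F$. Here $M_1\ge1$ is fixed. Translating $\mathcal F$ changes neither this problem nor $\omega(\mathcal F)$. So under condition 2 we may take $f_0=0$ for this part.

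Since $n\ge n_0$, the conclusion of Lemma 5.14 fails for $\delta=\tau$. Thus all finite mixtures with variances $1$ and $1+\tau$ have affinity below $n^{-4}$.

The same is true for variances $v_0<v_1$ with $v_1-v_0\ge M_1\tau$. To see this, multiply the observation by $s$, where $s^2=\tau/(v_1-v_0)\le1/M_1$, and add noise of variance $1-s^2v_0$. This reduces to the previous case and does not decrease the affinity. By (F4), each such pair of variances has a test with error probabilities at most $2n^{-4}$.

Take a grid of mesh $n^{-2}$ in $[1/M_1,M_1]$. Let $\hat v$ be a grid point that wins its tests against all grid points at distance at least $M_1\tau$. If there is none, let $\hat v=1$.

If $v$ is on the grid, it wins all its tests with probability $1-O(n^{-2})$. On that event $|\hat v-v|\le M_1\tau$. Moving $v$ to the nearest grid point changes the law of the data by $O(n^{-3/2})$ in total variation. Hence $|\hat v-v|\le C\tau$ with probability at least $1-C/n$, for every $v$ and $\theta$.

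We return to (1.1). Let $S$ be the common covariance matrix of $(Y_i,X_i')'$. Consider the nonempty open set of vectors $w=(w_0,\dots,w_p)'$ with

$$w_0>0,\qquad w_j>Mw_0\ \ (1\le j\le p),\qquad w_0+\sum_{j\ge1}(w_j+Mw_0)<1 .$$

For such $w$, the variables $w_0Y_i+\sum_jw_jX_i^j$ are independent and normal with variance $w'Sw$. Their mean vector is $w_0f+\sum_j(w_j+w_0\beta_j)h^j$, which belongs to $\mathcal F$. So the first part applies to $w'Sw$, with $M_1$ depending on $w$, $p$ and $M$.

A fixed finite set of such vectors determines $S$ linearly. This gives an estimate within $C\tau$ of $S$ with probability at least $1-C/n$. Replace it by a nearest point of the compact set of admissible matrices. On that set $(\beta,\sigma^2)$ is a Lipschitz function of $S$, which proves the probability bound. The risk bounds follow because the estimates are bounded and $\tau\ge n^{-1/2}$. $\square$

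### Proof of Proposition 2.4

*Proof.* If $\theta$ and $\tilde\theta$ are independent copies in $\mathcal F$, then $(\theta-\tilde\theta)/2\in\mathcal F$. Hence $|\operatorname{tr}(A\operatorname{Cov}\theta)|\le2\sup_f|f'Af|$. Taking the inner product of the matrix in (2.2) with $A$ gives $\delta\le4e(A)$.

Conversely, let $\bar\omega(\mathcal F)<\delta\le1$. Let $\mathcal C$ be the convex hull of $\{ff':f\in\mathcal F\}$. Each of its elements is the covariance of a symmetric finitely supported prior on $\mathcal F$. So $\delta I_n$ lies outside the convex set $\mathcal C-\mathcal C+\{E:\|E\|_{HS}\le1\}$ of symmetric matrices. Separation gives a symmetric $A\ne0$ with

$$\delta\operatorname{tr}A\ge\|A\|_{HS}+\sup_ff'Af-\inf_ff'Af\ge e(A).$$

Thus $\operatorname{tr}A>0$ and $e(A/\operatorname{tr}A)\le\delta$. $\square$

### Proof of Theorem 4.7

*Proof.* Put $b=m^{-\alpha}$. Let $g=(m+1)^r$ be the number of points in a slice, so that there are $n/g$ slices. Then $\psi_n$ is of order $n^{-1/2}+b^2+bg^{-1/4}$.

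We use a mixture bound of the kind in Bardet, Gozlan, Malrieu and Zitt (2018). If distributions $P_j$ have Poincaré constant $C_0$ and $\chi^2(P_j\|P_k)\le C_1$ for all $j,k$, then any mixture of them has constant $C_0(1+C_1)$. This follows from the law of total variance and the inequality $(\mathbb E_j\phi-\mathbb E_k\phi)^2\le C_1\operatorname{Var}_k\phi$.

*Lower bounds.* Fix an integer $1\le K\le\min(n/g,1/b)$. Divide the slices into groups of sizes $K_G\in[K,2K)$. Independently in each group, choose one slice uniformly. Give its points independent symmetric values $\pm t_G$, where $t_G=b\sqrt{KK_G}$, and put zeros elsewhere. The resulting vector $\theta$ has covariance $b^2KI_n$.

Interpolate the values by disjoint bumps of width $1/m$. Each chosen slice then has Lipschitz norm at most $CK$. At most a fraction $1/K$ of the slices is chosen. Hence $c\,\theta\in\mathcal F_1$ for a small constant $c$.

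If $\alpha\le q-r$, we may take $K=\lfloor1/b\rfloor$. This gives $\bar\omega(\mathcal F_1)\ge cb$, and Proposition 2.4 proves the last assertion of the theorem.

We next check when $c\,\theta$ is cohesive. For bounded $t$, the law of $\pm t+N(0,1)$ has a bounded Poincaré constant, by the mixture bound. Its density with respect to $N(0,1)$ is $\rho(x)=e^{-t^2/2}\cosh(tx)$. Under $N(0,1)$, both $\mathbb E\rho^2$ and $\mathbb E\rho^{-1}$ equal $1+O(t^4)$.

Two choices of slice within a group therefore give noisy laws with $1+\chi^2\le\exp(Cg\,t_G^4)$. By the mixture bound and (F1), $c\,\theta$ is cohesive if $K=1$ or $bK\le g^{-1/4}$.

The choice $K=1$ gives $\omega(\mathcal F_1)\ge cb^2$. If $1\le g^{-1/4}/b\le n/g$, the choice $K=\lfloor g^{-1/4}/b\rfloor$ gives $\omega(\mathcal F_1)\ge cbg^{-1/4}$. In the two remaining cases, $bg^{-1/4}$ is at most $b^2$ or at most $n^{-1/2}$. So $\omega(\mathcal F_1)\ge c\psi_n$.

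*Upper bound.* Let $Q_v(f)=f'A_vf$ be the sum of squared differences of order $\lfloor\alpha\rfloor+1$ along the first axis in slice $v$, normalized so that $\operatorname{tr}A_v=1$. Then $\|A_v\|_{op}\le C/g$ and $\|A_v\|_{HS}\le Cg^{-1/2}$. On $\mathcal F_1$ we have $Q_v\le C$, and the average of $\sqrt{Q_v}$ over the slices is at most $Cb$.

Let $\theta_0,\theta_1,\delta$ be as in (2.2). At least half of the slices satisfy $x_v=\mathbb E\sqrt{Q_v(\theta_0)}\le Cb$. Fix one of them.

For $j\ge2$, inequality (2.1) implies $\|\phi-\mathbb E\phi\|_{L^j}\le Cj\|\nabla\phi\|_{L^j}$ for functions $\phi$ of $\theta_0+Z$. To see this, center $\phi$ at a median and apply (2.1) to its signed power of order $j/2$. Since $Q_v(\theta_0)+1=\mathbb E\{Q_v(\theta_0+Z)\mid\theta_0\}$, it follows that

$$\|Q_v(\theta_0)-\mathbb EQ_v(\theta_0)\|_{L^j}\le Cj\,\|A_v(\theta_0+Z)\|_{L^j}\le Cj^{3/2}g^{-1/2}.$$

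Take $j=\log n$. Then $Q_v(\theta_0)$ is within $T=Cg^{-1/2}\log^{3/2}n$ of its mean, with probability at least $1-1/n$. It is also at most $4x_v^2$ with probability at least $1/2$. Hence it is at most $4x_v^2+2T$ with probability at least $1-1/n$. Therefore

$$\mathbb EQ_v(\theta_0)\le x_v\sqrt{4x_v^2+2T}+C/n\le C\psi_n\log n .$$

Let $A$ be the average of the $A_v$ over the selected slices. It is nonnegative definite, with trace one and $\|A\|_{HS}\le Cn^{-1/2}$. Taking its inner product with the matrix in (2.2) gives

$$\delta\le\|A\|_{HS}+\mathbb E\,\theta_0'A\theta_0\le C\psi_n\log n .\qquad\square$$

### Proof of Theorem 4.8

*Proof.* Let $f'Af$ be the sum of the squares of $\Delta_1^kf$, normalized so that $\operatorname{tr}A=1$. Since $|\Delta_1^kf|\le2^k$ and $s\le2$, we have $e(A)\le C(n^{-1/2}+m^{-ks})$. Proposition 2.4 gives the upper bound for $\bar\omega$, and hence for $\omega$.

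For the lower bound we may assume that $K=\lceil m^{ks}\rceil\le n$, since $\omega\ge n^{-1/2}$ always. Divide the lattice points into groups of sizes $K_G\in[K,2K)$. Independently in each group, give one uniformly chosen point the symmetric random value $\pm\sqrt{K_G/K}$, and put zeros elsewhere.

The resulting vector has covariance $K^{-1}I_n$, and its independent blocks have norm at most $\sqrt2$. A small constant multiple of it lies in $\mathcal F_2$. That multiple is cohesive, by the mixture bound in the preceding proof and (F1). Hence $\omega(\mathcal F_2)\ge c/K$. $\square$
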